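\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{deff}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{ex}[thm]{Example}

\newcommand{\hG}{\hat{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\piJ}{J_{\mathrm{PI}}}
\newcommand{\train}{\mathrm{train}}
\newcommand{\test}{\mathrm{test}}

\title{A Short Proof of the Reusing-Bias Expansion for\\
\emph{In Silico} Evaluation of Molecular Optimization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bias that arises when one sample of size $N$ serves both to train a molecule-generating agent and to fit the predictor that scores it.
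Kajino, Miyaguchi, and Osogami showed that, for learning algorithms given by entire functions, this bias equals an explicit term of order $1/N$ up to an error $O(1/N^2)$, and that the bootstrap removes this term.
We give a short proof of both results.
Inserting the observations one at a time yields a single telescoping inequality, and everything else follows by reusing it.
The proof involves no combinatorics and uses only four derivatives.
Its error bounds are explicit, hold for every $N$, and are uniform in the data distribution.
\end{abstract}

\section{Introduction}

An agent for molecular optimization proposes molecules whose properties have never been measured.
Its performance is therefore usually scored by a predictor, which is often fitted to the very sample on which the agent was trained.
\citet{kmo22} split the error of this practice into a misspecification bias and a \emph{reusing bias}.
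Their main theoretical result (their Proposition~9) identifies the reusing bias up to $O(1/N^2)$.
Its companions (their Propositions~11 and~12) show that the bootstrap estimates the bias to the same accuracy, whereas a train-test split in general does not.

Let us recall how the original proof proceeds.
It shows that entire functions on Banach spaces are closed under composition, and expands the performance estimator in an infinite Taylor series around the data distribution.
It then writes the $k$-th term as a sum over $N^k$ tuples of sample indices, and counts by means of partitions the tuples that survive the expectation.
Two more series expansions handle the bootstrap.

Our question is \emph{whether any of this expansion and counting is needed}.
We show that it is not.
We walk from the data distribution to the empirical distribution in $N$ steps, each of which inserts one observation.
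A step has mean zero and length at most $2/N$, so it changes the expectation of a smooth function by $O(1/N^2)$, and the whole walk changes it by $O(1/N)$.
Applying this inequality to the second derivative of the performance estimator gives the main result (Section~\ref{sec:bias}).
Applying it to the resulting leading coefficient gives the bootstrap guarantee (Section~\ref{sec:reduction}).

The telescoping idea goes back to \citet{lindeberg}, and the same walk was used by \citet{jt} to prove central limit theorems (Section~\ref{sec:related}).
Our proofs, given in Appendices~\ref{app:background} and~\ref{app:proofs}, rely only on elementary differential calculus.

\paragraph{Notation.}
For a sample space $\cX$, let $V$ be the Banach space of finite signed measures on $\cX$ with the total variation norm, and let $\cP\subset V$ be the convex set of probability measures, each of norm one.
The product $V^2$ carries the maximum norm.
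We write $\delta_x$ for the point mass at $x$, and $\hG\sim G^N$ when $\hG$ is the empirical distribution of $N$ independent draws from $G$.
The $j$-th Fr\'echet derivative of $F$ at $P$ is $F^{(j)}_P$, and $J^{(i,j)}_{P,Q}$ is the partial derivative of order $(i,j)$ of a bivariate function $J$ at $(P,Q)$.

\section{Problem Setting}\label{sec:setting}

We adopt the setting of \citet{kmo22}.
A molecule is built by a Markov decision process with initial distribution $\rho_0$ and transition kernels $T_h$.
A policy $p$ draws the action at step $h$ from $p_h(\cdot\mid s_h)$, and the state $S_H$ reached at step $H$ lies in the set $\cS^\star$ of valid molecules.
A predictor $g\colon\cS^\star\to\R$ gives the policy the \emph{plug-in} score $\piJ(p,g)=\E^{p}[g(S_H)]$.

The data are $N$ independent pairs $(m,f^\star(m))$ with common law $G$, where $f^\star$ is the true property function.
A policy learner $\pi$ and a predictor learner $f$ each take a distribution as input.
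Let
\begin{align*}
 J(G_1,G_2)&=\piJ(\pi(G_1),f(G_2)),\\
 b_N(G)&=\E_{\hG\sim G^N}\bigl[J(\hG,\hG)-J(\hG,G)\bigr].
\end{align*}
The quantity $b_N(G)$ is the reusing bias.

Molecules are finite labeled graphs, so the sample space $\cX=\{(m,f^\star(m)):m\in\cS^\star\}$ is countable, and we write the proofs for countable $\cX$.
Nothing is lost by this.
Appendix~\ref{app:general} checks that the same proofs work on any measurable space, given the interchange of expectations and derivatives that the original proof also uses.

\section{Reusing Bias of Plug-in Performance Estimator}\label{sec:bias}

We first isolate the one consequence of the original assumptions that we need (Section~\ref{sec:assumptions}), and then state the main result (Section~\ref{sec:characterization}).

\subsection{Assumptions}\label{sec:assumptions}

\begin{deff}[Entire function]
A map $\alpha$ between Banach spaces is \emph{entire} if $\alpha(v)=\sum_{k\ge0}a_k(v,\dots,v)$ for all $v$, where the $a_k$ are bounded symmetric $k$-linear maps with $\|a_k\|^{1/k}\to0$.
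\end{deff}

\begin{assum}[\citealp{kmo22}]\label{asm:entire}
The learners $\pi$ and $f$ see the sample only through its empirical distribution, and they are entire functions of that distribution.
\end{assum}

Here predictors carry the supremum norm, and policies carry the norm $\max_h\sup_s\|p_h(\cdot\mid s)\|$.
The original paper leaves the norms unspecified, and Appendix~\ref{app:general} discusses other choices.

\begin{deff}[Smooth function]
Let $F$ map an open neighborhood of $\cP$ in $V$ to a Banach space.
We call $F$ \emph{$k$-smooth} if it is $k$ times continuously Fr\'echet differentiable and
\[
 \|F\|_k:=\max_{0\le j\le k}\ \sup_{P\in\cP}\|F^{(j)}_P\|<\infty .
\]
For a bivariate function, replace $\cP$ and $V$ by $\cP^2$ and $V^2$.
\end{deff}

\begin{lemma}\label{lem:smooth}
Every entire function on $V$ or $V^2$ is $4$-smooth.
Under Assumption~\ref{asm:entire}, $J$ is $4$-smooth.
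\end{lemma}

The proof is in Appendix~\ref{app:smooth}.
From now on $J$ may be any real-valued $4$-smooth bivariate function, and we put
\[
 M=\|J\|_4 .
\]
Our results thus hold under Assumption~\ref{asm:entire}, and also for the general bivariate entire functions treated in the appendix of \citet{kmo22}.
Smoothness is strictly weaker than entirety, as a familiar learner shows.

\begin{ex}[Ridge regression]
Take two molecules whose scalar feature and property are both $0$ for the first and both $1$ for the second.
If the second has mass $t$, ridge regression with penalty $\mu>0$ returns the coefficient $t/(t+\mu)$.
This learner is $4$-smooth, but the pole at $t=-\mu$ prevents it from being entire.
\end{ex}

\subsection{Theoretical Characterization}\label{sec:characterization}

Define
\[
 \beta(G)=\E_{X\sim G}\Bigl[2J^{(1,1)}_{G,G}(\delta_X-G,\delta_X-G)+J^{(0,2)}_{G,G}(\delta_X-G,\delta_X-G)\Bigr].
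\]
Proposition~\ref{prop:bias} is the main result of \citet{kmo22}, with explicit bounds in place of the $O(\cdot)$ terms.
It is proved in Appendix~\ref{app:main}.

\begin{prop}\label{prop:bias}
Let $J$ be $4$-smooth, as it is under Assumption~\ref{asm:entire}.
For all $G\in\cP$ and $N\ge1$,
\[
 \Bigl|b_N(G)-\frac{\beta(G)}{2N}\Bigr|\le\frac{12M}{N^2}
 \qquad\text{and}\qquad
 |b_N(G)|\le\frac{4M}{N}.
\]
\end{prop}

The bounds do not depend on $G$.
They therefore remain valid when $G$ is replaced by a random empirical distribution, which is what the bootstrap does.

\section{Bias Reduction Strategies}\label{sec:reduction}

To correct the reusing bias one has to estimate it.
We recover the guarantees of \citet{kmo22} for their two estimators.
Both proofs are in Appendix~\ref{app:main}.

\subsection{Train-test Split}

Divide the sample at random into parts of positive integer sizes $\lambda N$ and $(1-\lambda)N$, with empirical distributions $\hG_\train$ and $\hG_\test$.
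Let $b_{\mathrm{split}}(\hG)$ be the average of $J(\hG_\train,\hG_\train)-J(\hG_\train,\hG_\test)$ over the divisions, and put
$\gamma(G)=\E_{X\sim G}J^{(0,2)}_{G,G}(\delta_X-G,\delta_X-G)$.

\begin{prop}\label{prop:split}
If $J$ is $4$-smooth, then for all $G\in\cP$,
\[
 \Bigl|\E\, b_{\mathrm{split}}(\hG)-\frac{\beta(G)}{2\lambda N}+\frac{\gamma(G)}{2(1-\lambda)N}\Bigr|
 \le\frac{12M}{\lambda^2(1-\lambda)^2N^2}.
\]
In particular, $\E\, b_{\mathrm{split}}(\hG)=b_N(G)+O(1/N)$ for fixed $\lambda$.
\end{prop}

\subsection{Bootstrap}

The bootstrap estimator is $b_N(\hG)$, the reusing bias that one would incur if $\hG$ were the data distribution.

\begin{prop}\label{prop:boot}
If $J$ is $4$-smooth, then for all $G\in\cP$ and $N\ge1$, with $\hG\sim G^N$,
\[
 \bigl|\E\, b_N(\hG)-b_N(G)\bigr|\le\frac{63M}{N^2}
 \qquad\text{and}\qquad
 \sqrt{\E\bigl(b_N(\hG)-b_N(G)\bigr)^2}\le\frac{135M}{N^{3/2}}.
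\]
\end{prop}

The first bound gives Proposition~12 of the original paper, and the second gives the root-mean-square rate in its Lemma~20.
We have not optimized the constants.

\subsection{Summary}

The corrected score $J(\hG,\hG)-b_N(\hG)$ matches $J(\hG,G)$ in expectation to within $63M/N^2$.
The train-test split in general has the wrong coefficient of $1/N$, so its error is of the same order as the bias it should remove.

\section{Related Work}\label{sec:related}

The problem and the asymptotic forms of Propositions~\ref{prop:bias}--\ref{prop:boot} are due to \citet{kmo22}.
A conference version appeared as \citet{kmo23}; our numbering and comparisons refer to the arXiv version.
Their proof is an expansion in the tradition of \citet{vonmises}.
Its count of index tuples treats the order $k$ as a constant, so the resulting bounds must still be summed over $k$, and its bootstrap step needs a remainder that is uniform in $G$.
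In our proof there is no sum over $k$ to control, and uniformity is automatic.

Expansions of $\E F(\hG)$ in powers of $1/N$ are well known, and we claim no novelty for the form of Lemma~\ref{lem:walk}.
\citet{cst} obtain them to every order for sufficiently smooth functionals of measures on $\R^d$, starting from Taylor's formula on the segment from $G$ to $\hG$.
On that route the remainder needs an argument of its own, because the segment need not be short in total variation.
For example, $\|\hG-G\|$ is close to $2$ when $G$ is uniform on many more than $N$ molecules.
Our steps have length at most $2/N$ for every $G$, so the crudest remainder bound suffices.

The closest work in method is that of \citet{jt}.
They linearize a functional along exactly the intermediate measures of Eq.~\eqref{eq:walk} in order to apply a martingale central limit theorem.
Changing one summand at a time is the device of \citet{lindeberg}.
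Feeding a first-order error bound back into a telescoping sum to identify its leading term is familiar from the analysis of the Euler scheme by \citet{tt}.
Our contribution is to observe that these ideas reduce all three propositions to one elementary inequality.

That the bootstrap gains a power of $1/N$ is also classical \citep{hm}.
Finite-sample analyses have used approximation theory for the binomial model \citep{jh}, random homotopies for normal models \citep{kz}, and the partition lattice for moment polynomials \citep{schafer}.
These works treat the iterated bootstrap, whereas we need only one round.

\section{Conclusion and Future Work}

We have derived the expansion of the reusing bias, and the guarantees for its two estimators, from a single telescoping inequality.
Entirety enters only to supply four bounded derivatives.
Since all the error bounds are proportional to $M$, a natural next step is to bound $M$ for learners used in practice.
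This would indicate how large a sample must be before the bootstrap correction pays off.

\begin{thebibliography}{99}

\bibitem[Chassagneux et~al.(2019)]{cst}
J.-F. Chassagneux, L.~Szpruch, and A.~Tse.
Weak quantitative propagation of chaos via differential calculus on the space of measures.
arXiv:1901.02556, 2019.

\bibitem[Hall and Martin(1988)]{hm}
P.~Hall and M.~A. Martin.
On bootstrap resampling and iteration.
\emph{Biometrika}, 75:661--671, 1988.

\bibitem[Jiao and Han(2017)]{jh}
J.~Jiao and Y.~Han.
Bias correction with jackknife, bootstrap, and Taylor series.
arXiv:1709.06183, 2017.

\bibitem[Jourdain and Tse(2020)]{jt}
B.~Jourdain and A.~Tse.
Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions.
arXiv:2002.01458, 2020.

\bibitem[Kajino et~al.(2022)]{kmo22}
H.~Kajino, K.~Miyaguchi, and T.~Osogami.
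Biases in \emph{in silico} evaluation of molecular optimization methods and bias-reduced evaluation methodology.
arXiv:2201.12163, 2022.

\bibitem[Kajino et~al.(2023)]{kmo23}
H.~Kajino, K.~Miyaguchi, and T.~Osogami.
Biases in evaluation of molecular optimization methods and bias reduction strategies.
In \emph{Proceedings of the 40th International Conference on Machine Learning}, PMLR 202:15567--15585, 2023.

\bibitem[Koltchinskii and Zhilova(2019)]{kz}
V.~Koltchinskii and M.~Zhilova.
Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency.
arXiv:1912.08877, 2019.

\bibitem[Lindeberg(1922)]{lindeberg}
J.~W. Lindeberg.
Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung.
\emph{Mathematische Zeitschrift}, 15:211--225, 1922.

\bibitem[Sch\"afer(2024)]{schafer}
F.~Sch\"afer.
M\"obius inversion and the iterated bootstrap.
arXiv:2408.05826, 2024.

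\bibitem[Talay and Tubaro(1990)]{tt}
D.~Talay and L.~Tubaro.
Expansion of the global error for numerical schemes solving stochastic differential equations.
\emph{Stochastic Analysis and Applications}, 8:483--509, 1990.

\bibitem[von Mises(1947)]{vonmises}
R.~von Mises.
On the asymptotic distribution of differentiable statistical functions.
\emph{Annals of Mathematical Statistics}, 18:309--348, 1947.

\end{thebibliography}

\appendix

\section{Technical Background}\label{app:background}

We record three elementary facts (Appendix~\ref{app:facts}) and prove Lemma~\ref{lem:smooth} (Appendix~\ref{app:smooth}).

\subsection{Elementary Facts}\label{app:facts}

\paragraph{Taylor's theorem.}
If $F$ is real-valued and $k$-smooth, and $P$ and $P+u$ lie in the convex set $\cP$, then
\begin{equation}\label{eq:taylor}
 \Bigl|F(P+u)-\sum_{j<k}\frac{1}{j!}F^{(j)}_P(u,\dots,u)\Bigr|\le\frac{\|F\|_k\,\|u\|^k}{k!}.
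\end{equation}
We use this only for $k=2$ and $k=3$.

\paragraph{Product rule.}
Let $\Lambda$ be a bounded $r$-linear map and let $F_1,\dots,F_r$ be $k$-smooth.
The $j$-th derivative of $\Lambda(F_1,\dots,F_r)$ is a sum of $r^j$ terms, so this function is $k$-smooth and
\begin{equation}\label{eq:product}
 \|\Lambda(F_1,\dots,F_r)\|_k\le r^k\,\|\Lambda\|\prod_{i=1}^r\|F_i\|_k .
\end{equation}

\paragraph{Centering.}
The series $G=\sum_x G(\{x\})\delta_x$ converges in norm.
Hence every bounded linear functional $\ell$ on $V$ satisfies
\begin{equation}\label{eq:center}
 \E_{X\sim G}\,\ell(\delta_X-G)=0 .
\end{equation}

\subsection{Smoothness of Algorithms}\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
On the ball $\|v\|<2$, the $j$-th derivative of $v\mapsto a_k(v,\dots,v)$ has norm at most $k^j2^k\|a_k\|$.
These bounds are summable in $k$ because $\|a_k\|^{1/k}\to0$.
An entire function can therefore be differentiated term by term on this ball, and each derivative is continuous and bounded there.
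This proves the first claim.

For the second, observe that $J(G_1,G_2)=\Lambda(\pi(G_1),\dots,\pi(G_1),f(G_2))$, where
\[
 \Lambda(p^0,\dots,p^{H-1},g)=\int g(s_H)\,\rho_0(ds_0)\prod_{h=0}^{H-1}p^h_h(da_h\mid s_h)\,T_h(ds_{h+1}\mid s_h,a_h).
\]
This is a multilinear form of norm at most one in the signed kernels $p^0,\dots,p^{H-1}$ and the function $g$.
The claim follows from Eq.~\eqref{eq:product}.
\end{proof}

\section{Finite-Sample Reusing Bias}\label{app:proofs}

We prove the telescoping lemma in Appendix~\ref{app:walk} and deduce the propositions in Appendix~\ref{app:main}.

\subsection{Inserting One Observation at a Time}\label{app:walk}

Let $X,X_1,\dots,X_N$ be independent with law $G$.
Put $\xi=\delta_X-G$ and $\xi_n=\delta_{X_n}-G$, all of norm at most $2$, and define
\begin{equation}\label{eq:walk}
 Z_n=G+\frac{\xi_1+\dots+\xi_n}{N}=\Bigl(1-\frac nN\Bigr)G+\frac1N\sum_{i=1}^n\delta_{X_i},
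 \qquad 0\le n\le N .
\end{equation}
Each $Z_n$ is a probability measure, $Z_0=G$, and $Z_N=\hG$.

\begin{lemma}\label{lem:walk}
Let $F$ be real-valued.
\begin{itemize}
\item[(a)] If $F$ is $2$-smooth, then for $0\le n\le N$,
\[
 |\E F(Z_n)-F(G)|\le\frac{2\|F\|_2}{N}.
\]
\item[(b)] If $F$ is $4$-smooth, then
\[
 \Bigl|\E F(\hG)-F(G)-\frac1{2N}\E F^{(2)}_G(\xi,\xi)\Bigr|\le\frac{6\|F\|_4}{N^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $d_n=\E[F(Z_n)-F(Z_{n-1})]$, and expand $F(Z_{n-1}+\xi_n/N)$ around $Z_{n-1}$.
Since $\xi_n$ is independent of $Z_{n-1}$, the linear term has mean zero by Eq.~\eqref{eq:center}.
Equation~\eqref{eq:taylor} with $k=2$ thus gives $|d_n|\le2\|F\|_2/N^2$, and summing proves~(a).

With $k=3$, it gives
\[
 \Bigl|d_n-\frac1{2N^2}\E F^{(2)}_{Z_{n-1}}(\xi_n,\xi_n)\Bigr|\le\frac{4\|F\|_4}{3N^3}.
\]
Condition on $\xi_n=u$ and apply (a) to the function $P\mapsto F^{(2)}_P(u,u)$, whose $\|\cdot\|_2$-norm is at most $4\|F\|_4$.
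This yields
\[
 \bigl|\E F^{(2)}_{Z_{n-1}}(\xi_n,\xi_n)-\E F^{(2)}_G(\xi,\xi)\bigr|\le\frac{8\|F\|_4}{N}.
\]
Hence each $d_n$ is within $(\frac43+4)\|F\|_4/N^3$ of $\frac1{2N^2}\E F^{(2)}_G(\xi,\xi)$, and summing proves~(b).
\end{proof}

\subsection{Reusing Bias and Its Estimators}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $F(P)=J(P,P)-J(P,G)$.
Then $F(G)=0$ and $\E F(\hG)=b_N(G)$.
By the chain rule, $\|F\|_4\le2M$ and
\[
 F^{(2)}_G(u,u)=2J^{(1,1)}_{G,G}(u,u)+J^{(0,2)}_{G,G}(u,u),
\]
because the two terms $J^{(2,0)}_{G,G}(u,u)$ cancel.
The claims are now parts (b) and (a) of Lemma~\ref{lem:walk}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Let $n=\lambda N$ and $m=(1-\lambda)N$.
The two parts are independent samples from $G$, and
\[
 \E\, b_{\mathrm{split}}(\hG)=b_n(G)-\E\bigl[J(\hG_\train,\hG_\test)-J(\hG_\train,G)\bigr].
\]
By Proposition~\ref{prop:bias}, $b_n(G)$ is within $12M/n^2$ of $\beta(G)/(2n)$.
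By Lemma~\ref{lem:walk}(b), applied conditionally on $\hG_\train$, the last expectation is within $6M/m^2$ of $\frac1{2m}\E J^{(0,2)}_{\hG_\train,G}(\xi,\xi)$.
By Lemma~\ref{lem:walk}(a), applied conditionally on $\xi$, this in turn is within $4M/(nm)$ of $\gamma(G)/(2m)$.
The three errors add up to at most $12M(1/n+1/m)^2$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boot}]
Proposition~\ref{prop:bias}, used at $G$ and at each value of $\hG$, gives
\begin{equation}\label{eq:boot}
 \Bigl|b_N(\hG)-b_N(G)-\frac{\beta(\hG)-\beta(G)}{2N}\Bigr|\le\frac{24M}{N^2}.
\end{equation}
The bilinear form $B_P=2J^{(1,1)}_{P,P}+J^{(0,2)}_{P,P}$ is a $2$-smooth function of $P$, with $\|B\|_2\le3M$.
By Eq.~\eqref{eq:center},
\begin{equation}\label{eq:beta}
 \beta(P)=\int B_P(\delta_x,\delta_x)\,P(dx)-B_P(P,P),\qquad P\in\cP,
\end{equation}
and we use the right-hand side to define $\beta$ near $\cP$.
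Its two terms are multilinear forms of norm at most one in $(B_P,P)$ and in $(B_P,P,P)$.
Equation~\eqref{eq:product} therefore gives $\|\beta\|_2\le(4+9)\cdot3M=39M$, and then $\|(\beta-\beta(G))^2\|_2\le4(78M)^2$.
Applying Lemma~\ref{lem:walk}(a) to these two functions, we obtain
\[
 |\E\beta(\hG)-\beta(G)|\le\frac{78M}{N},
 \qquad
 \E\bigl(\beta(\hG)-\beta(G)\bigr)^2\le\frac{8(78M)^2}{N}.
\]
Both claims follow from Eq.~\eqref{eq:boot} and the triangle inequality, since $39+24=63$ and $78\sqrt2+24<135$.
\end{proof}

\section{Other Sample Spaces and Norms}\label{app:general}

The proofs for the setting of Section~\ref{sec:setting} are complete.
This appendix checks that our conventions cost no generality.

\paragraph{Sample spaces.}
Let $\cX$ be any measurable space.
The original proof (Lemma~17 of \citealp{kmo22}) takes measurability for granted and moves expectations inside the arguments of Fr\'echet derivatives.
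On an uncountable space this is a genuine hypothesis, and the result is false without it.
Indeed, $J(G_1,G_2)=\sum_xG_2(\{x\})$ is bounded and linear, hence entire, but $b_N(G)=1$ for all $N$ when $G$ is uniform on $[0,1]$.

We therefore adopt the same convention.
That is, each partial derivative $A$ of $J$ of order $1\le k\le4$ satisfies
\[
 A(u_1,\dots,u_k)=\int A(\delta_{x_1},\dots,\delta_{x_k})\,u_1(dx_1)\cdots u_k(dx_k),
\]
and $J$ and these integrands are jointly measurable in the sample points and the $x_i$.

Apart from measurability, countability was used only for Eq.~\eqref{eq:center}.
We applied that equation to sums of partial derivatives of $J$ with all arguments but one fixed, for which it now holds by the convention.
We also applied it to $\beta^{(1)}_P$ and to the derivative of $(\beta-\beta(G))^2$, which is a scalar multiple of $\beta^{(1)}_P$.
The bilinear forms $B$ for which $x\mapsto B(\delta_x,\delta_x)$ is measurable make up a closed subspace, so the product rule still applies to Eq.~\eqref{eq:beta}.
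It gives
\begin{align*}
 \beta^{(1)}_P(u)={}&\int B_P(\delta_x,\delta_x)\,u(dx)+\int B^{(1)}_P(u)(\delta_x,\delta_x)\,P(dx)\\
 &-B^{(1)}_P(u)(P,P)-B_P(u,P)-B_P(P,u).
\end{align*}
At $u=\delta_X-G$, every term has mean zero by the convention and Fubini's theorem.
All three propositions thus hold with the same constants.

\paragraph{Norms.}
Suppose that the learners are entire on some other Banach space $V'$ of measures containing $\cP$.
If $\cP$ is bounded by $C$ in $V'$, the Jordan decomposition gives $\|u\|_{V'}\le C\|u\|$ for all $u\in V$.
The learners are then entire on $V$ as well, with the same derivatives, and our results apply.

This boundedness is automatic if expectations commute with the bounded linear functionals $\ell$ on $V'$.
In that case $x\mapsto\ell(\delta_x)$ is integrable under every $P\in\cP$.
It is therefore bounded, since otherwise we could pick $x_j$ with $|\ell(\delta_{x_j})|\ge2^j$ and take $P=\sum_{j\ge1}2^{-j}\delta_{x_j}$.
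So each $\ell$ is bounded on $\cP$, and $\cP$ is bounded in $V'$ by the uniform boundedness principle.

Finally, the norms on policies and predictors were used only to make the form $\Lambda$ of Appendix~\ref{app:smooth} bounded, and any norms with this property will do.
With finitely many states and actions, as in the matrix formulation of the original paper, all norms have it.

\end{document}
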